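\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of a Maximum Principle for Sweeping Processes with a Nonsmooth Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Maximum Principle of de Pinho, Ferreira and Smirnov for global solutions of optimal control problems with sweeping dynamics and end point constraints. The drift is $C^1$ in the state, and the moving set is compact and defined by finitely many $C^2$ inequalities with a diagonally dominant Gram matrix. The proof rests on one stability estimate and on Ekeland's theorem. It invokes no other maximum principle and needs neither convexity nor relaxation. One of the conclusions, the sign condition on the measure multipliers, is proved on $]0,T]$. An example shows that, under the original assumptions, it can be false at $t=0$.
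\end{abstract}

\section{Introduction}

The controlled sweeping process
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U,
\end{equation}
describes a point driven by $f$ and confined to a moving set $C(t)$. The model goes back to Moreau \cite{Mo}. Its right hand side is unbounded and discontinuous in $x$, so the classical Maximum Principle does not apply and necessary conditions are usually reached by approximation.

One approximation, introduced in \cite{PFS19}, replaces the normal cone by an exponential penalty. With it, de Pinho, Ferreira and Smirnov \cite[Theorem 4.1]{PFS} obtained a Maximum Principle for the problem
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x(T))\\[1mm]
\mbox{over absolutely continuous $x$ and measurable $u$ such that}\\[1mm]
\qquad \mbox{\eqref{SP} holds for a.e. } t\in[0,T],\\[1mm]
\qquad (x(0),x(T))\in C_0\times C_T\subset C(0)\times C(T).
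\end{array}\right.
$$
Here $T>0$, $\phi:R^n\to R$, $f:[0,T]\times R^n\times R^m\to R^n$, $U\subset R^m$ and
$$
C(t)=\{x\in R^n:\ \psi^i(t,x)\le 0,\ i=1,\dots,I\}.
$$
Their proof identifies limits of penalized trajectories by convexity and Filippov's lemma. It then enlarges the target $C_T$, adds a term $\alpha\int|u-\hat u|\,dt$ to the cost, and applies a nonsmooth maximum principle. Limits of the multipliers are taken twice, first in the penalty and then in $\alpha$, by adapting several steps of \cite{PFS19}.

More general problems have since been treated, with local minimizers and nonsmooth $f$. Nour and Zeidan \cite{NZ} and Chamoun and Zeidan \cite{CZ} develop the exponential penalty with inner approximations of the sweeping set. They drop the restriction on the corners made in \cite{PFS}, and \cite{CZ} removes convexity, in the presence of end point constraints, by relaxation. Penalties based on the distance to $C(t)$ are used by Arroud and Colombo \cite{AC} and by Bettiol, Colombo and Gidoni \cite{BCG}, whose estimates are uniform in the control. The closest approach to ours is that of Bettiol, Bruneau and Rouot \cite{BBR} for free end-time problems. They work directly with the defining functions, use Ekeland's theorem, and assume no convexity. A different route, by exact penalization, is taken in \cite{HP}.

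Our aim is a simpler proof of the theorem of \cite{PFS}; we do not reprove these extensions. Three things shorten the argument.
\begin{itemize}
\item We use a polynomial penalty which vanishes on $C(t)$. No set has to be approximated, and inactive constraints leave no terms to estimate. One algebraic inequality, \eqref{key}, bounds both the penalty and the variation of the adjoint arcs.
\item Exact and penalized trajectories satisfy the same system of inequalities. One Gronwall estimate for that system gives existence, uniqueness, continuous dependence and convergence uniform in the control.
\item The cost and the target are merged into a distance function. The approximating problems then have a free right end point, and their necessary conditions follow from a single first order expansion. No maximum principle is quoted, and limits of multipliers are taken only once.
\end{itemize}
Several ingredients are borrowed. The metric on controls, and the idea of nearly minimizing the distance to an unattainable target, come from Ekeland \cite{Ek} and Clarke \cite{Cl}. The Taylor inequality behind the Gronwall estimate is the one used for uniqueness in \cite{ZNS,PFS}. The way we bound the variation of the adjoint arcs is that of \cite{PFS}.

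One conclusion of \cite[Theorem 4.1]{PFS} needs a correction. Its condition e) says that the measures $\langle\nabla_x\psi^i,p\rangle\,d\eta^i$ are nonnegative, and it is recorded there without proof. The point is delicate because $p$ jumps at the atoms of $\eta^i$. We prove e) on $]0,T]$, atoms included, and we show that it can fail at $t=0$ for every choice of multipliers. All the other conclusions are proved as stated in \cite{PFS}. In the corollary for a free end point, the point $T$ has to be excluded from e) as well.

Section \ref{Prel} contains the assumptions, the penalized system and the stability estimate. Section \ref{ApFam} deals with the approximating problems. In section \ref{MP} we pass to the limit and arrive at Theorem \ref{main}. Section \ref{Ex}, which is not needed for the proof, gives the example concerning e).

\section{Preliminaries}\label{Prel}

\noindent{\bf Notation}

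The closed unit ball of $R^n$ is $B_n$, the distance from $x$ to $S$ is $d(x,S)$, and $*$ denotes transposition. We set $a_+=\max\{a,0\}$ and $\sign 0=0$. The letter $K$ stands for constants that depend only on the data. As in \cite{PFS}, functions of bounded variation are not required to be continuous from either side. Integrals against $dp$ are Riemann--Stieltjes integrals. The index $i$ is \textit{active} at $(t,x)$ if $\psi^i(t,x)=0$.

We write $N_S$ for the limiting normal cone to a closed set $S$ (empty outside $S$) and $\partial\phi$ for the limiting subdifferential. We use the following textbook facts.
\begin{itemize}
\item[N1:] If the active gradients $\nabla_x\psi^i(t,x)$ at $x\in C(t)$ are linearly independent, then $N_{C(t)}(x)$ is the set of their nonnegative combinations \cite[6.14]{RW}.
\item[N2:] The graph of $N_S$ is closed, and $y-s\in N_S(s)$ if $s$ is a point of $S$ nearest to $y$ \cite[6.6, 6.16]{RW}.
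\item[N3:] If $g$ is $C^1$, $\epsilon\ge0$, and $s$ is a local maximizer of $g-\epsilon|\cdot-s|$ over $S\subset R^n$, then $\nabla g(s)\in N_S(s)+\epsilon B_n$ \cite[8.8, 8.15]{RW}.
\item[N4:] Let $\phi$ be Lipschitz, $C_T$ closed and $S=\{(y,a):y\in C_T,\ a\ge\phi(y)\}$. If $(\zeta,-\lambda)\in N_S(y,\phi(y))$, then $\lambda\ge0$ and $\zeta\in\lambda\partial\phi(y)+N_{C_T}(y)$ \cite[6.42, 8.9, 9.13]{RW}.
\end{itemize}

\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}
\begin{itemize}
\item[H1:] The functions $\psi^i$ are $C^2$, and the graph of $C(\cdot)$ lies in the interior of a ball $rB_{n+1}$. There are $\beta,\eta_0>0$ and $\rho\in\,]0,1[$ such that, at every $(t,x)$ and with $I(t,x)=\{i:-2\beta<\psi^i(t,x)\le\beta\}$,
\begin{align}
|\psi^i|\le\beta\ &\Longrightarrow\ |\nabla_x\psi^i|>\eta_0,\label{h1}\\
i\in I(t,x)\ &\Longrightarrow\ \sum_{j\in I(t,x)\setminus\{i\}}|\langle\nabla_x\psi^i,\nabla_x\psi^j\rangle|\le\rho|\nabla_x\psi^i|^2,\label{h2}\\
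\psi^i\le-2\beta\ &\Longrightarrow\ \nabla\psi^i=0.\label{h3}
\end{align}
\item[H2:] The function $f$ is continuous, it is $C^1$ in $x$ for each $(t,u)$, and $|f|,|\nabla_xf|\le M$ on $D\times U$, where $D=\{(t,x)\in rB_{n+1}:0\le t\le T\}$.
\item[H3:] The sets $C_0$ and $C_T$ are closed.
\item[H4:] The function $\phi$ is Lipschitz.
\end{itemize}
These are contained in assumptions A1--A6 of \cite{PFS}. That paper also requires $U$, $C_0$ and $C_T$ to be compact, $f(t,x,U)$ to be convex, and the inner products in \eqref{h2} to be nonnegative. We shall not need these conditions.

Conditions \eqref{h1}--\eqref{h3} are used only through one inequality. Put $\kappa=(1-\rho)\eta_0^2$ and $\Psi=\max_j\psi^j$. If $0\le\psi^i\le\Psi\le\beta$ at $(t,x)$, and $b\in R^I$ satisfies $|b^i|=\max_j|b^j|$, then
\begin{equation}\label{key}
\sign(b^i)\,\Big\langle\nabla_x\psi^i,\ \sum_{j=1}^I b^j\nabla_x\psi^j\Big\rangle\ \ge\ \kappa\,|b^i|.
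\end{equation}
Indeed, the terms with $j\notin I(t,x)$ vanish by \eqref{h3}, and the others add up to at least $(1-\rho)|\nabla_x\psi^i|^2|b^i|$ by \eqref{h2}. In particular, at a point of $C(t)$ the Gram matrix $\Gamma$ of the active gradients satisfies
\begin{equation}\label{gram}
\max_i|(\Gamma b)^i|\ge\kappa\max_i|b^i|,
\end{equation}
so it has a uniformly bounded inverse.

Let $W$ be the set of pairs $w=(c,u)$, where $c\in C_0$ and $u$ is a measurable control with values in $U$, with the metric
$$
d_W(w,w')=|c-c'|+\mathrm{meas}\{t:u(t)\ne u'(t)\}.
$$
This space is complete: along a sequence with summable increments, the values $u_k(t)$ are eventually constant for a.e.\ $t$, by the Borel--Cantelli lemma.

\begin{definition}
Let $\delta\ge0$ and $w=(c,u)\in W$. A $\delta$-solution for $w$ is a pair $(x,\xi)$, where $x$ is absolutely continuous with graph in $D$ and $\xi\in L^1([0,T];R^I)$, such that, almost everywhere and for all $i$,
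\begin{gather}
\dot x=f(t,x,u)-\sum_{j=1}^I\xi^j\nabla_x\psi^j(t,x),\qquad x(0)=c,\label{eq}\\
\xi^i\ge0,\qquad \psi^i(t,x)\le\delta,\qquad \xi^i\psi^i(t,x)\ge0.\label{ineq}
\end{gather}
\end{definition}

By N1, an arc $x$ with $x(0)=c$ solves \eqref{SP} if and only if $(x,\xi)$ is a $0$-solution for some $\xi$. Here $\xi$ is measurable and integrable because it is recovered from $f-\dot x$ through $\Gamma^{-1}$.

To produce $\delta$-solutions with $\delta>0$, fix $\mu>0$ such that $|\partial_t\psi^i|+M|\nabla_x\psi^i|\le\kappa\mu$ on $D$ for all $i$. By compactness, there is $\delta_0\in\,]0,\beta[$ such that $\Psi>\delta_0$ at the points of $D$ on the sphere $|(t,x)|=r$. For $0<\delta\le\delta_0$, the \textit{penalized system} is \eqref{eq} with the feedback
\begin{equation}\label{pen}
\xi^i=\mu\,\big(\psi^i(t,x)_+/\delta\big)^2 .
\end{equation}
On $D$, its right hand side is bounded and is $C^1$ in $x$ with bounded derivative. So it has a unique solution $x=x^w_\delta$, as long as $(t,x(t))$ does not meet the sphere.

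The function $g(t)=\Psi(t,x(t))$ is Lipschitz and $g(0)\le0$. At almost every $t$ with $\delta<g(t)<\beta$, choose $i$ with $\psi^i(t,x(t))=g(t)$. Then $\xi^i=\max_j\xi^j\ge\mu$, and \eqref{key} with $b=\xi$ gives
$$
\dot g(t)=\frac{d}{dt}\psi^i(t,x(t))\le\kappa\mu-\kappa\xi^i\le0 .
$$
Hence $g\le\delta$ and the sphere is never met. Thus $(x^w_\delta,\xi)$ is a $\delta$-solution on $[0,T]$, and $0\le\xi^i\le\mu$.

\begin{theorem}\label{T1}
Assume H1--H3. For each $w=(c,u)\in W$, the inclusion \eqref{SP} has exactly one solution $x^w_0$ starting at $c$. For all $w,w'\in W$ and $\delta,\delta'\in[0,\delta_0]$,
\begin{equation}\label{stab}
\|x^w_\delta-x^{w'}_{\delta'}\|_\infty^2\le K\big(\delta+\delta'+d_W(w,w')\big).
\end{equation}
If $0<\delta_k\to0$ and $w_k\to w$, and the corresponding functions \eqref{pen} converge weakly-$*$ in $L^\infty$ to $\xi$, then $(x^w_0,\xi)$ is a $0$-solution for $w$.
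\end{theorem}

\begin{proof}
Let $(x,\xi)$ be any $\delta$-solution for $w$ and $(y,\zeta)$ any $\delta'$-solution for $w'$. By Taylor's formula and \eqref{ineq},
$$
\xi^i\langle\nabla_x\psi^i(t,x),y-x\rangle\le\xi^i\big(\psi^i(t,y)-\psi^i(t,x)+K|x-y|^2\big)\le\xi^i\big(\delta'+K|x-y|^2\big).
$$
The same holds with the two solutions interchanged. Therefore
$$
\frac12\frac{d}{dt}|x-y|^2\le M|x-y|^2+4rM\,\mathbf 1_{\{u\ne u'\}}+\sum_i(\xi^i+\zeta^i)\big(\delta+\delta'+K|x-y|^2\big).
$$
Since $|c-c'|^2\le2r|c-c'|$, Gronwall's lemma gives the bound \eqref{stab} for $\|x-y\|^2_\infty$, with a constant that also depends on a bound for the $L^1$ norms of $\xi$ and $\zeta$. This proves uniqueness.

It also shows that $x^{w_k}_{\delta_k}$ is a uniformly Cauchy sequence when $0<\delta_k\to0$ and $w_k\to w$. Let $x$ be its limit, and let $\xi$ be any weak-$*$ limit point of the bounded functions \eqref{pen}. The integral form of \eqref{eq} and the inequalities \eqref{ineq} pass to the limit. So $(x,\xi)$ is a $0$-solution for $w$, which proves existence and the last assertion. As $\xi^i\le\mu$ also in the limit, the constant in \eqref{stab} is uniform.
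\end{proof}

\section{Approximating Family of Optimal Control Problems}\label{ApFam}

From now on H1--H4 are in force and $(\hat x,\hat u)$ is a global solution of $(P)$. Put
$$
\hat w=(\hat x(0),\hat u),\qquad S=\{(y,a):y\in C_T,\ a\ge\phi(y)\},\qquad \hat s=(\hat x(T),\phi(\hat x(T)))\in S.
$$
Given $\epsilon>0$, consider on $W$ the costs
$$
F_\delta(w)=d\Big(\big(x^w_\delta(T),\ \phi(\hat x(T))-\epsilon^2\big),\ S\Big),\qquad 0\le\delta\le\delta_0 .
$$
Clearly $F_0(\hat w)\le\epsilon^2$. Since $(\hat x,\hat u)$ is optimal and $S$ is closed, $F_0>0$ everywhere on $W$. By \eqref{stab}, each $F_\delta$ is continuous and $|F_\delta-F_0|\le K\sqrt\delta$.

We use Ekeland's theorem \cite{Ek} in the following form. If $F\ge0$ is continuous on $W$, $\alpha>0$ and $w_0\in W$, then there is $w\in W$ which minimizes $F+\alpha\,d_W(\cdot,w)$ and satisfies $\alpha\,d_W(w,w_0)\le F(w_0)-F(w)$.

\begin{lemma}\label{L}
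For each $\epsilon>0$ there are $0<\delta\le\min\{\epsilon,\delta_0\}$ and $w\in W$ such that $d_W(w,\hat w)\le2\epsilon$, $F_\delta(w)>0$, and $w$ minimizes $F_\delta+2\epsilon\,d_W(\cdot,w)$ over $W$.
\end{lemma}

\begin{proof}
Ekeland's theorem for $(F,\alpha,w_0)=(F_0,\epsilon,\hat w)$ gives a point $\bar w$ with $d_W(\bar w,\hat w)\le\epsilon$. For $(F_\delta,2\epsilon,\bar w)$ it gives a point $w_\delta$ with the required minimality, and
$$
2\epsilon\,d_W(w_\delta,\bar w)\le F_0(\bar w)-F_0(w_\delta)+K\sqrt\delta\le\epsilon\,d_W(w_\delta,\bar w)+K\sqrt\delta .
$$
As $\delta\downarrow0$ we get $w_\delta\to\bar w$, and so $F_\delta(w_\delta)\to F_0(\bar w)>0$. Take $w=w_\delta$ with $\delta$ small.
\end{proof}

Let $\delta_k$ and $w_k=(c_k,u_k)$ be given by Lemma \ref{L} for $\epsilon_k=2^{-k}$. Let $(x_k,\xi_k)$ be the corresponding solution of the penalized system. By \eqref{stab} and the Borel--Cantelli lemma,
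\begin{equation}\label{conv}
x_k\to\hat x\ \mbox{ uniformly, and, for a.e.\ $t$, }\ u_k(t)=\hat u(t)\ \mbox{ for all large }k.
\end{equation}
A subscript $k$ on $f$, $\psi^i$ or their derivatives means evaluation along $(x_k,u_k)$. A hat means evaluation along $(\hat x,\hat u)$.

\begin{proposition}\label{nco}
There are absolutely continuous arcs $p_k$, numbers $\lambda_k$ and points $s_k\in S$, with $s_k\to\hat s$, such that
\begin{itemize}
\item[{\bf(a)}] $\lambda_k^2+|p_k(T)|^2=1$;
\item[{\bf(b)}] with $q^i_k=\langle\nabla_x\psi^i_k,p_k\rangle$ and $\eta^i_k=2\mu\delta_k^{-2}(\psi^i_k)_+\,q^i_k$,
\begin{equation}\label{adj}
\dot p_k=-(\nabla_xf_k)^*p_k+\sum_i\xi^i_k\,\nabla^2_x\psi^i_k\,p_k+\sum_i\eta^i_k\,\nabla_x\psi^i_k;
\end{equation}
\item[{\bf(c)}] for a.e.\ $t$, $\ \langle p_k(t),f(t,x_k(t),\omega)-f_k(t)\rangle\le2\epsilon_k$ for all $\omega\in U$;
\item[{\bf(d)}] $p_k(0)\in N_{C_0}(c_k)+3\epsilon_kB_n$ and $-(p_k(T),\lambda_k)\in N_S(s_k)$.
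\end{itemize}
\end{proposition}

\begin{proof}
The points $y_k=(x_k(T),\phi(\hat x(T))-\epsilon_k^2)$ tend to $\hat s$, and they lie outside $S$ by Lemma \ref{L}. Let $s_k$ be a point of $S$ nearest to $y_k$, so that $s_k\to\hat s$. Set
$$
(p_k(T),\lambda_k)=\frac{s_k-y_k}{|s_k-y_k|}.
$$
This gives (a) and, by N2, the second part of (d). Let $G(t,x,u)$ be the right hand side of the penalized system with $\delta=\delta_k$, and let $A(t)=\nabla_xG(t,x_k(t),u_k(t))$. Define $p_k$ by $\dot p_k=-A^*p_k$. This equation is \eqref{adj}.

Now fix $k$, take $w=(c,u)\in W$, and write $x=x^w_{\delta_k}$ and $\tau=d_W(w,w_k)$. As $G$ is bounded and Lipschitz in $x$, we have $\|x-x_k\|_\infty=O(\tau)$. The minimality of $w_k$ gives
\begin{align*}
-2\epsilon_k\tau\le F_{\delta_k}(w)-F_{\delta_k}(w_k)&\le|y_k+(x(T)-x_k(T),0)-s_k|-|y_k-s_k|\\
&=-\langle p_k(T),x(T)-x_k(T)\rangle+o(\tau).
\end{align*}
On the other hand,
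$$
\frac{d}{dt}\langle p_k,x-x_k\rangle=\langle p_k,\ f(t,x_k,u)-f_k+\Delta\rangle,
$$
where $\Delta=G(t,x,u)-G(t,x_k,u)-A(x-x_k)$ is $O(\tau)$ uniformly in $t$. The integral of $|\Delta|$ over $\{u\ne u_k\}$ is $O(\tau^2)$. Its integral over $\{u=u_k\}$ is $o(\tau)$, by differentiability in $x$ and dominated convergence. Hence
$$
\langle p_k(0),c-c_k\rangle+\int_0^T\langle p_k,f(t,x_k,u)-f_k\rangle\,dt\le2\epsilon_k\tau+o(\tau).
$$
Taking $u=u_k$ and using N3, we get the first part of (d). For (c), let $t<T$ be a Lebesgue point of $f_k$. Take $c=c_k$, with $u=\omega$ on $[t,t+\theta]$ and $u=u_k$ elsewhere, so that $\tau\le\theta$. Divide by $\theta$ and let $\theta\downarrow0$.
\end{proof}

\section{Maximum Principle for $(P)$}\label{MP}

We now let $k\to\infty$ in Proposition \ref{nco}. The labels a)--g) refer to the conclusions collected in Theorem \ref{main} below. Put
$$
I^i_b=\{t\in[0,T]:\psi^i(t,\hat x(t))<0\}.
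$$

\noindent\textbf{Step 1: bounds.}
Since $\eta^i_kq^i_k\ge0$ and $0\le\xi^i_k\le\mu$, equation \eqref{adj} gives $\frac{d}{dt}|p_k|^2\ge-K|p_k|^2$. As $|p_k(T)|\le1$, it follows that $|p_k|\le K$. We also have $|\dot x_k|\le K$, so
$$
\Big|\dot q^j_k-\sum_i\eta^i_k\langle\nabla_x\psi^i_k,\nabla_x\psi^j_k\rangle\Big|\le K .
$$
Wherever $\eta^i_k\ne0$, we have $\psi^i_k>0$ and $\sign\eta^i_k=\sign q^i_k=\pm1$. So \eqref{key} applies with $b^j=\sign q^j_k$, and almost everywhere
$$
\frac{d}{dt}\sum_j|q^j_k|\ \ge\ \sum_i\eta^i_k\Big\langle\nabla_x\psi^i_k,\sum_jb^j\nabla_x\psi^j_k\Big\rangle-K\ \ge\ \kappa\sum_i|\eta^i_k|-K .
$$
Integration shows that the $\eta^i_k$ are bounded in $L^1$. Then so are $\dot p_k$ and $\dot q^i_k$.

\medskip
\noindent\textbf{Step 2: the limit.}
By Helly's theorems, along a subsequence $p_k$ converges at every point to a function $p$ of bounded variation, and $\int\langle z,dp_k\rangle\to\int\langle z,dp\rangle$ for every continuous $z$. Thus $q^i_k\to q^i:=\langle\nabla_x\hat\psi^i,p\rangle$ at every point. We may also assume that $\lambda_k\to\lambda$, that $\xi_k\to\xi$ weakly-$*$ in $L^\infty$, and that
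$$
\eta^i_k\,dt\to d\eta^i,\qquad \sum_i|\dot q^i_k|\,dt\to d\nu
$$
weakly-$*$ as measures on $[0,T]$.

By Theorem \ref{T1}, $(\hat x,\xi)$ is a $0$-solution. Hence b) holds, $\xi^i\ge0$, and $\xi^i=0$ on $I^i_b$. On each compact subset of the relatively open set $I^i_b$, the function $\eta^i_k$ vanishes for large $k$. So $\eta^i$ is null in $I^i_b$.

Multiply \eqref{adj} by a continuous $z$ and integrate. By \eqref{conv}, $\nabla_xf_k\to\nabla_x\hat f$ boundedly almost everywhere, and the derivatives of $\psi^i$ along $x_k$ converge uniformly. Every term therefore converges, and we get c).

The products $\xi^i_kq^i_k$ converge weakly in $L^1$ to $\xi^iq^i$. They are equal to $\frac12(\psi^i_k)_+\eta^i_k$, whose $L^1$ norm is at most $K\delta_k$. This gives d).

Part (c) of Proposition \ref{nco} and \eqref{conv} give f). Parts (a) and (d), with N2 and N4, give $\lambda\ge0$, a) and g).

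\medskip
\noindent\textbf{Step 3: the sign condition on $]0,T[$.}
Consider the Borel sets
$$
E^i=\{t:\ |q^i(t)|>\nu(\{t\})\}.
$$
Let $t\in E^i$. Choose a compact interval $J$, a neighbourhood of $t$ in $[0,T]$, with $\nu(J)<|q^i(t)|$. Since $\limsup_k\int_J|\dot q^i_k|\le\nu(J)$, for large $k$ the function $q^i_k$ has the sign of $q^i(t)$ throughout $J$. So $\sign(q^i(t))\,\eta^i_k\ge0$ on $J$, and the measure $\sign(q^i(t))\,\eta^i$ is nonnegative near $t$. Hence $q^i\,d\eta^i\ge0$ on $E^i$.

Outside $E^i$, the function $q^i$ vanishes except at atoms of $\nu$, and we correct $p$ at these points. For $0<t<T$, let $v(t)$ be the linear combination of the active gradients such that, for each active $i$,
$$
\langle\nabla_x\hat\psi^i(t),v(t)\rangle=\begin{cases}0,&t\in E^i,\\ q^i(t),&t\notin E^i.\end{cases}
$$
Put $v(0)=v(T)=0$. By \eqref{gram}, $|v(t)|\le K\nu(\{t\})$, so $\sum_t|v(t)|<\infty$. Thus $v$ has bounded variation and vanishes outside a countable subset of $]0,T[$. In particular $\int\langle z,dv\rangle=0$ for every continuous $z$.

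Replacing $p$ by $p-v$ therefore preserves all the conclusions of Step 2. At a time in $]0,T[$ when $i$ is active, the new $q^i$ equals the old one on $E^i$ and is zero outside $E^i$. Since $\eta^i$ is null in $I^i_b$, this proves e) on $]0,T[$.

\medskip
\noindent\textbf{Step 4: the end points.}
If no index is active at $(T,\hat x(T))$, then no $\eta^i$ has mass at $T$, and e) holds on $]0,T]$.

Suppose that $j$ is active there. Since $C_T\subset C(T)$, the point $\hat x(T)$ maximizes $\psi^j(T,\cdot)$ over $C_T$, and N3 gives $\nabla_x\hat\psi^j(T)\in N_{C_T}(\hat x(T))$. In this case all the conditions are met by a degenerate choice, of a kind familiar from state constrained problems. Keep $\xi$, and take $\lambda=0$, $p=0$ on $[0,T[$ and $p(T)=-\nabla_x\hat\psi^j(T)$. Let $-\eta^j$ be the unit mass at $T$, and let $\eta^i=0$ for $i\ne j$.

If no index is active at $(0,\hat x(0))$, there is no mass at $0$. If $C_0$ is a singleton, then g) does not restrict $p(0)$, so we may replace $p(0)$ by $p(0+)$ and delete the atoms of the $\eta^i$ at $0$.

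\medskip
We have proved the following result.

\begin{theorem}\label{main}
Assume H1--H4, and let $(\hat x,\hat u)$ be a global solution of $(P)$. Then there are $\lambda\ge0$, $p\in BV([0,T];R^n)$ and, for $i=1,\dots,I$, finite signed Radon measures $\eta^i$ null in $I^i_b$ and nonnegative functions $\xi^i\in L^\infty([0,T];R)$ vanishing on $I^i_b$, such that
\begin{itemize}
\item[\textbf{a)}] $\lambda+|p(T)|\ne0$;
\item[\textbf{b)}] $\dot{\hat x}(t)=f(t,\hat x(t),\hat u(t))-\sum_{i=1}^I\xi^i(t)\nabla_x\hat\psi^i(t)$ for a.e.\ $t$;
\item[\textbf{c)}] for every $z\in C([0,T];R^n)$,
\begin{multline*}
\int_0^T\langle z,dp\rangle=-\int_0^T\langle z,(\nabla_x\hat f)^*p\rangle\,dt\\
+\sum_{i=1}^I\Big(\int_0^T\xi^i\langle z,\nabla^2_x\hat\psi^i\,p\rangle\,dt+\int_{[0,T]}\langle z,\nabla_x\hat\psi^i\rangle\,d\eta^i\Big);
\end{multline*}
\item[\textbf{d)}] $\xi^i(t)\langle\nabla_x\hat\psi^i(t),p(t)\rangle=0$ for a.e.\ $t$ and every $i$;
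\item[\textbf{e)}] each measure $\langle\nabla_x\hat\psi^i(t),p(t)\rangle\,d\eta^i(t)$ is nonnegative on $]0,T]$;
\item[\textbf{f)}] for a.e.\ $t$, $\ \langle p(t),f(t,\hat x(t),u)\rangle\le\langle p(t),f(t,\hat x(t),\hat u(t))\rangle$ for all $u\in U$;
\item[\textbf{g)}] $(p(0),-p(T))\in N_{C_0}(\hat x(0))\times N_{C_T}(\hat x(T))+\{0\}\times\lambda\,\partial\phi(\hat x(T))$.
\end{itemize}
If $C_0$ is a singleton, or if no index is active at $(0,\hat x(0))$, the multipliers can be chosen so that e) holds on $[0,T]$.
\end{theorem}

In e) we multiply by the actual values of $p$. One could instead understand the product as a weak-$*$ limit of the measures $q^i_k\eta^i_k\,dt$. In that sense the multipliers of Step 2 satisfy e) on all of $[0,T]$, simply because $q^i_k\eta^i_k\ge0$, and Steps 3 and 4 are not needed.

Let $(P_f)$ be problem $(P)$ without the constraint $x(T)\in C_T$. The inclusion $C_T\subset C(T)$ was used only in Step 4, so everything up to Step 3 applies with $C_T=R^n$. Then g) gives $-p(T)\in\lambda\,\partial\phi(\hat x(T))$, and a) forces $\lambda>0$. Dividing $p$ and the $\eta^i$ by $\lambda$, we obtain the normal form.

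\begin{corollary}\label{free}
Assume H1--H4, and let $(\hat x,\hat u)$ be a global solution of $(P_f)$. Then there are $p$, $\eta^i$ and $\xi^i$ as in Theorem \ref{main} which satisfy b), c), d), f), condition e) on $]0,T[$, and
$$
p(0)\in N_{C_0}(\hat x(0)),\qquad -p(T)\in\partial\phi(\hat x(T)).
$$
\end{corollary}

\section{Example}\label{Ex}

We show that $]0,T]$ cannot be replaced by $[0,T]$ in e), even under all the assumptions of \cite{PFS}. In this section, subscripts on $x$ denote coordinates in the standard basis $e_1,\dots,e_4$ of $R^4$. Fix a small $\sigma>0$ and put
$$
n_1=e_1,\qquad n_2=e_2+\sigma e_3+\tfrac12\sigma^2e_1,\qquad n_3=e_3+\sigma e_1 .
$$
Near $x=0$, the relevant constraints will be
\begin{equation}\label{loc}
\psi^1=\langle n_1,x\rangle,\qquad\psi^2=\langle n_2,x\rangle-t^2,\qquad\psi^3=\langle n_3,x\rangle-t^2 .
\end{equation}
The remaining data are $T=2$, $U=\{0\}$, $C_T=C(T)$ and
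$$
f=(1-t)e_1,\qquad\phi(x)=x_4-x_2-x_3,\qquad C_0=\{s\bar c:0\le s\le s_0\},
$$
where $\bar c=(-2,0,\sigma,-\sigma^2/4)$ and $s_0>0$ is small, depending on $\sigma$. Note that $\langle n_i,\bar c\rangle\le0$ for $i=1,2,3$.

\medskip
\noindent\textit{The moving set.}
Let $h$ be a nondecreasing $C^2$ function with $h(a)=a$ for $a\ge-6$ and $h(a)=-12$ for $a\le-18$. For $l=1,3$, let $\chi_l$ be a mollification of
$$
\max\big\{-1,\ \min\{1,\ x_l,\ 4x_1+1,\ 4x_2+1,\ 4x_3+1\}\big\}
$$
by an even nonnegative kernel of small support. Then $|\chi_l|\le1$, the partial derivatives of $\chi_l$ are bounded and nonnegative, and $\chi_l=x_l$ near $0$. Also $\chi_l=-1$ outside $Q=\{x:x_1,x_2,x_3\ge-1\}$. Define
\begin{gather*}
\psi^1=h(x_1),\quad\psi^2=h(x_2+\sigma\chi_3+\tfrac12\sigma^2\chi_1-t^2),\quad\psi^3=h(x_3+\sigma\chi_1-t^2),\\
\psi^4=h(x_4-1),\qquad\psi^{4+l}=h(-x_l-40),\quad l=1,\dots,4 .
\end{gather*}
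The graph of $C(\cdot)$ is compact, \eqref{loc} holds near $x=0$, and $C_0\subset C(0)$.

On $Q$ we have $\nabla_x\psi^i=e_i+O(\sigma)$ for $i\le3$, with nonnegative entries, and every other pair of distinct gradients is orthogonal. Outside $Q$ all pairs are orthogonal. So H1 holds with $\beta=6$ and $\eta_0=\rho=1/2$, and all the inner products in \eqref{h2} are nonnegative. The other assumptions of \cite{PFS} clearly hold.

\medskip
\noindent\textit{The optimal trajectory.}
The trajectory starting at $0$ is $\hat x(t)=-\frac12(t-1)_+^2e_1$, and its cost is $0$. Along it, index $1$ is active on $[0,1]$, indices $2$ and $3$ are active only at $t=0$, and the others are never active.

Let $x$ be the trajectory starting at $s\bar c$, where $0<s\le s_0$. By \eqref{stab} it is uniformly close to $\hat x$. Hence $x_4$ is constant, $x_2$ and $x_3$ are nonincreasing, and \eqref{loc} applies for $t\le1$. For $j=2,3$ and almost every $t\le1$ at which $j$ is active, we have $0=\frac{d}{dt}\psi^j\le\sigma-\xi^j$. So $\xi^2,\xi^3\le\sigma$, and $\dot x_1\ge1/2$ as long as $x_1<0$ and $t\le1/4$. Thus $x_1$ first reaches $-s$ at a time $t_1\le2s$, and it reaches $0$ at a time $t_2\le4s$.

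Before $t_1$ we have $x_3+\sigma x_1<0$, so $\xi^3=0$ and $x_3-\sigma x_2=\sigma s$. The constraints $\psi^2\le0$ at $t_1$ and $\psi^3\le0$ at $t_2$ now give
$$
(1+\sigma^2)\,x_2(t_1)\le-\tfrac12\sigma^2s+4s^2,\qquad x_3(t_2)\le16s^2 .
$$
Consequently
$$
\phi(x(T))\ge\Big(\frac{1}{2(1+\sigma^2)}-\frac14\Big)\sigma^2s-20s^2>0,
$$
and $\hat x$ is the optimal trajectory.

\medskip
\noindent\textit{The multipliers.}
Suppose that some multipliers satisfy Theorem \ref{main} with e) on $[0,T]$. Since $\hat x(T)$ is interior to $C_T$, we may take $\lambda=1$, and then $p(T)=(0,1,1,-1)$. By c), only the first component of $dp$ can be nonzero on $]0,T]$. By b) and d), the first component of $p$ vanishes a.e.\ on $[0,1]$. Writing $b_i=\eta^i(\{0\})$, we obtain
\begin{equation}\label{jump}
p(0)+b_1n_1+b_2n_2+b_3n_3=p(0+)=(0,1,1,-1).
\end{equation}
Put $q_i=\langle n_i,p(0)\rangle$. Condition e) at $0$ says that $b_iq_i\ge0$. Then \eqref{jump} gives $|\sum b_in_i|\le\sqrt3$, so the $b_i$ are bounded independently of the small parameter $\sigma$.

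Taking inner products of \eqref{jump} with $n_2$ and $n_3$, we find $q_j+b_j=1+O(\sigma)>0$ for $j=2,3$. Hence $b_2,b_3,q_3\ge0$. The inner product with $n_1$ gives $q_1+b_1=-\frac12\sigma^2b_2-\sigma b_3\le0$, and so $q_1\le0$. It follows that
$$
\langle p(0),\bar c\rangle=-(2+\sigma^2)q_1+\sigma q_3+\tfrac14\sigma^2>0 .
$$
This contradicts $p(0)\in N_{C_0}(0)$.

\medskip
\noindent\textit{A variant.}
Delete the term $t^2$ from $\psi^3$, and take
$$
f=(1-t)(n_1+n_3),\qquad C_0=\{0\},\qquad\phi(x)=-\langle n_3-\tfrac12\sigma n_1,x\rangle .
$$
The only trajectory rests at $0$ until $t=1$, with $\xi^1=\xi^3=1-t$, and then moves into the interior of $C(t)$. Again we may take $\lambda=1$, so $p(1+)=n_3-\frac12\sigma n_1$. By d), $p(1-)$ is orthogonal to $n_1$ and $n_3$, and by c) it lies in their span. Thus $p(1-)=0$ and $\eta^1(\{1\})=-\sigma/2$, whereas $\langle n_1,p(1+)\rangle=\sigma/2$.

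So $p$ cannot be required to be right continuous on $]0,T[$ in Theorem \ref{main}. The same computation with $T=1$ and a free end point shows that the point $T$ cannot be added to e) in Corollary \ref{free}.

\end{document}
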